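# Inexact Null Steps Can Speed Up the Spectral Bundle Method Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bundle method of Helmberg and Kiwiel may stop the Lanczos process before an eigenvector is found. Such inexact null steps were introduced to make evaluations cheaper. We show that, at fixed accuracy, they can also make them exponentially fewer. We consider eigenvalue problems with $m$ positive semidefinite constraint matrices of order $n$, positive right-hand sides and two-sided bounds. With a suitable scaling, a constant weight and a filtered Lanczos vector from a random start, the method reaches accuracy $\varepsilon$, relative to the width of the problem, in $\varepsilon^{-3}\operatorname{polylog}(mn/\varepsilon)$ evaluations with high probability. For the max-cut relaxation with nonnegative weights this is relative accuracy $O(\varepsilon)$. With $r$ exact leading eigenvectors per evaluation, the method needs $\Omega(n/r)$ evaluations to reach 2% accuracy on certain sparse connected graphs, whatever its bundle sizes and weights. An outer loop extends the polylogarithmic bound, with a higher power of $1/\varepsilon$, to arbitrary lists of triangle inequalities.

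**Key Words.** Eigenvalue optimization, semidefinite programming, proximal bundle method, inexact oracles, Lanczos method, complexity.

**MSC 2020.** 90C22, 90C25; Secondary 65F15, 68Q25.

## 1 Introduction

Semidefinite relaxations of quadratic 0-1 programs usually fix the trace of the matrix variable, so their duals are eigenvalue problems. To state these, write $\langle A,B\rangle:=\operatorname{tr}A^TB$, and let $\|\cdot\|$ be the Euclidean norm of a vector or the spectral norm of a matrix. Given symmetric matrices $C,A_1,\dots,A_m$ of order $n$, put $\mathcal AW:=(\langle A_i,W\rangle)_{i=1}^m$, $\mathcal A^Ty:=\sum_iy_iA_i$ and $\mathcal W:=\{W\succeq0:\operatorname{tr}W=1\}$. We consider the pair

$$\text{(D)}\quad\min_{l\le y\le h}\ f(y):=\lambda_{\max}(C-\mathcal A^Ty)+\langle b,y\rangle,$$

$$\text{(P)}\quad\max_{W\in\mathcal W}\ p(W):=\langle C,W\rangle-\max_{l\le y\le h}\langle\mathcal AW-b,y\rangle .$$

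A row of (P) is a penalized inequality if $l_i=0$ or $h_i=0$, and a penalized equation if $l_i<0<h_i$. We assume that

$$A_i\succeq0\ \ \forall i,\qquad b>0,\qquad l<h. \tag{1.1}$$

The diagonal constraints and triangle inequalities of max-cut have this form. So does, after a shift, every linear constraint on matrices with unit diagonal (v. §6). Accuracy is measured relative to the *width*, a known number

$$\rho\ge\max\{\|C-\mathcal A^Tl\|,\ \|\mathcal A^T(h-l)\|,\ \langle b,h-l\rangle\}. \tag{1.2}$$

The spectral bundle method of Helmberg and Rendl [11] models $f$ by accumulating eigenvectors. Helmberg and Kiwiel [10] added sign constraints on $y$ and *inexact null steps*, in which the Lanczos process is abandoned once it has produced a sufficiently violated cut. They proved convergence and observed time savings of about 30%.

Rates came later, for general proximal bundle methods in [13, 8] and for spectral ones in [9, 16, 2]. The global estimates grow with the squared Lipschitz constant times the squared distance to a solution. For max-cut on a regular graph this product is of order $n$ in the worst case. The linear rates are local and need strict complementarity. In the theory of inexact oracles (see, e.g., [17]), errors are something the method has to tolerate.

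We show that inexactness can remove the factor $n$, and that with exact eigenvectors this factor is unavoidable.

* Under (1.1), a version of the method of [10] reaches a duality gap $O(\varepsilon\rho)$ in $\tilde O(\varepsilon^{-3})$ evaluations of $\tilde O(\varepsilon^{-1/2})$ Lanczos steps each, with probability $1-\tau$ (Thm 3.7). Here $\tilde O$ hides powers of $\ln(mn/(\varepsilon\tau))$. No condition on rank, complementarity or spectral gaps is needed.
* For fixed accuracy, this solves the max-cut relaxation in nearly linear time. With an outer loop on the bounds, $\tilde O(\varepsilon^{-7})$ evaluations handle any list of triangle inequalities (Thm 6.2).
* With $r$ exact leading eigenvectors per evaluation, the method needs more than $(n-1)/(8r)$ evaluations for 2% accuracy on certain sparse connected graphs (Thm 7.1). On certain disconnected graphs, with eigenvectors supported on single components, every algorithm that learns the weights only from this oracle needs $\Omega(n/(r\log n))$ evaluations (Thm 7.2).

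The usual analysis credits a null step with the increase of the dual subproblem value. This increase may be of order $1/n$, also for inexact cuts. We add a second measure of progress. Since $A_i\succeq0$, adding a cut to the aggregate can only lower $C-\mathcal A^Ty$ in the semidefinite order, apart from a drift paid for by the first measure. A randomly started Lanczos vector represents the whole upper end of the spectrum. Hence any bounded monotone change of $y$ that cuts this vector off lowers a noticeable share of the leading eigenvalues. An exact eigenvector represents only itself.

Nearly linear time is known for methods built on matrix multiplicative weights. Arora and Kale [4] obtained it for max-cut, improving on the eigenvector method of Klein and Lu [14], and Steurer [20] treated strengthened relaxations. Lee and Padmanabhan [15] need $\tilde O(\varepsilon^{-7/2})$ matrix-vector products for diagonal constraints, and Jambulapati and Tian [12] need as many for a class containing (D). We match this exponent and do not improve it. To our knowledge, what is new is that a Euclidean bundle method attains it, and that it does so because its null steps are inexact.

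Several ingredients are borrowed. Our filtered vector is the rank-one sketch of Carmon, Duchi, Sidford and Tian [6]. Monotonicity is a standard tool for packing problems [21]. The closest precedent for the second measure of progress is due to Adil and Saranurak [1]. They bound the number of restarts of the power method under decreasing updates that are fixed in advance. Our updates depend on the random vectors and are only nearly monotone.

We describe the method in §2 and bound its number of evaluations in §3. Larger bundles are treated in §4 and arithmetic cost in §5. Max-cut relaxations are the subject of §6, and §7 contains the lower bounds.

## 2 The method

We begin with a normal form. Substitute $y_i=l_i+\sigma_iy_i'$ with $\sigma_i:=(\rho(h_i-l_i)/b_i)^{1/2}$, drop the constant $\langle b,l\rangle$ and divide by $\rho$. The new data are $(C-\mathcal A^Tl)/\rho$, $\sigma_iA_i/\rho$ and $\sigma_ib_i/\rho$. By (1.2) we may therefore assume that the feasible set $Y$ and the data satisfy

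$$Y=\{y:0\le y\le b\},\qquad \mathcal A^Tb\preceq I,\qquad\|C\|\le1,\qquad\|b\|\le1. \tag{2.1}$$

For the method, this amounts to a diagonal scaling of the proximal term.

Let $M(y):=C-\mathcal A^Ty$ and $f_*:=\min_Yf$. Each $W\in\mathcal W$ defines a *cut*

$$f_W(y):=\langle M(y),W\rangle+\langle b,y\rangle\le f(y),$$

and $p(W)=\min_Yf_W\le f_*$. On $Y$ we have $-2I\preceq M(y)\preceq I$ and $|f_W(y)|\le2$.

Fix $\varepsilon,\tau\in(0,1)$ and the *weight* $u:=\varepsilon/2$. The method keeps a *center* $\hat y\in Y$, an upper estimate $\hat f$ of $f(\hat y)$, and an *aggregate* $W\in\mathcal W$. Define

$$\phi(W):=\min_{y\in Y}\Big\{f_W(y)+\tfrac u2\|y-\hat y\|^2\Big\}. \tag{2.2}$$

The unique minimizer is, componentwise,

$$y(W)=\min\big\{b,\ \max\{0,\ \hat y+(\mathcal AW-b)/u\}\big\}. \tag{2.3}$$

Thus $\phi$ is concave and differentiable, and its derivative at $W$ in the direction $V-W$ is $f_V(y(W))-f_W(y(W))$. The *predicted decrease* and the *gap* are

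$$\delta(W):=\hat f-f_W(y(W)),\qquad\Delta(W):=\hat f-\phi(W).$$

The proximal term is at most $\varepsilon/4$ on $Y$, so

$$\delta(W)-\tfrac\varepsilon4\le\Delta(W)\le\delta(W),\qquad\phi(W)\le p(W)+\tfrac\varepsilon4. \tag{2.4}$$

We turn to the evaluation of $f$. With sufficiently large absolute constants $c_0,c_1$, put

$$L:=c_0\ln\frac{4mn}{\varepsilon\tau},\qquad\mathcal B:=\{1,2,4,\dots,\bar\beta\},\qquad q(\beta):=\Big\lceil c_1\sqrt{(\beta+L)L}\Big\rceil,$$

where $\bar\beta$ is the least power of two with $\bar\beta\ge96L/\varepsilon$. Run $q(\beta)$ Lanczos steps for $M=M(y)$ from a vector $g$, or fewer if an invariant subspace is found. This gives an orthonormal basis $Q$ of the Krylov space, with $Qe_1=g/\|g\|$, and a tridiagonal matrix $T=Q^TMQ$. We use the unit vector

$$v_\beta:=Qe^{\beta T/2}e_1\big/\|e^{\beta T/2}e_1\|, \tag{2.5}$$

a combination of Ritz vectors that favors the larger Ritz values.

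**Algorithm 2.1**

**Step 0** (Initialization). Set $k=0$, $\hat y=b/2$, $\hat f=2$, $W^0=I/n$.

**Step 1** (Trial point). Set $y^k=y(W^k)$, $\delta_k=\delta(W^k)$, $\Delta_k=\Delta(W^k)$. If $\delta_k\le\varepsilon$, STOP.

**Step 2** (Evaluation). Draw $g\sim N(0,I)$ and start the Lanczos process for $M(y^k)$. For $\beta\in\mathcal B$ in increasing order, set $V^k=v_\beta v_\beta^T$, and go to Step 4 as soon as

$$f_{V^k}(y^k)\ge\hat f-\delta_k/4. \tag{2.6}$$

**Step 3** (Descent step). Set $\hat y=y^k$, $\hat f=f_{V^k}(y^k)+\varepsilon/16$, $W^{k+1}=W^k$. Go to Step 5.

**Step 4** (Null step). Let $W_t:=(1-t)W^k+tV^k$, $\chi(t):=\phi(W_t)$ and $H:=\|\mathcal A(V^k-W^k)\|^2/u$. Set $t=0$.

(a) Replace $t$ by $\min\{1,t+\chi'(t)/H\}$, or by $1$ if $H=0$.

(b) If $\delta(W_t)>\varepsilon$ and $f_{V^k}(y(W_t))-f_{W_t}(y(W_t))>\delta(W_t)/4$, go to (a).

(c) Set $W^{k+1}=W_t$ and $\alpha_k=t$.

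**Step 5.** Set $k=k+1$ and return to Step 1.

**Remarks 2.2** (i) Step 4 is the inner loop of [10, Alg. 2.2] for the smallest admissible model, $\operatorname{conv}\{W^k,V^k\}$, with $\kappa_{\mathrm M}=1/4$. Indeed, relax the bounds in (2.2) and fix their multipliers at values optimal for $W_t$. The dual function is then a quadratic in $t$ with curvature $-H$ that touches $\chi$. Maximizing it gives (a), and (2.3) updates the multipliers. Test (2.6) is the inexact null step test of [10, §4.1] with $\bar\kappa=1/4$.

(ii) We depart from [10] in the two-sided bounds, the scaling, the constant weight and the vector (2.5). Also, descent steps use an estimate of $f$ and leave the aggregate unchanged; our analysis allows any $W^{k+1}\in\mathcal W$ in Step 3. The single-sweep variant $\kappa_{\mathrm M}=\infty$, and the use of the leading Ritz vector alone, are not covered by our results.

## 3 Complexity

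We first record all that is needed from Step 4.

**Lemma 3.1** *Step 4 is finite. If $\delta_{k+1}>\varepsilon$ after a null step, then*

$$W^{k+1}\succeq(1-\alpha_k)W^k,\qquad\Delta_k-\Delta_{k+1}\ge\tfrac18\alpha_k\Delta_{k+1}, \tag{3.1a}$$

$$f_{V^k}(y^{k+1})-f_{W^{k+1}}(y^{k+1})\le\tfrac14\max\{\delta_k,\delta_{k+1}\}. \tag{3.1b}$$

**Proof.** The derivative $\chi'(t)=f_{V^k}(y(W_t))-f_{W^k}(y(W_t))$ is $H$-Lipschitz by (2.3), and $\chi'(0)\ge3\delta_k/4$ by (2.6). Hence the inner iterates $0=t_0<t_1<\cdots$ satisfy $\chi'(t_j)\ge0$ and

$$\chi(t_{j+1})-\chi(t_j)\ge\tfrac12(t_{j+1}-t_j)\chi'(t_j). \tag{3.2}$$

The difference tested in (b) equals $(1-t)\chi'(t)$. So whenever (a) starts from $t_j$, we have $t_j<1$ and $\chi'(t_j)>\delta(W_{t_j})/4>\varepsilon/4$. This proves finiteness. Moreover, $\delta(W_{t_j})\ge\Delta(W_{t_j})\ge\Delta_{k+1}$, so summing (3.2) gives the second part of (3.1a). The first part is obvious, and (3.1b) follows from the exit test in (b). □

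The next lemma exploits the semidefiniteness of the $A_i$. It says that a null step may raise a multiplier by any amount, but can lower it only in proportion to $\alpha_k$. Put $\theta:=1+1/u\le3/\varepsilon$.

**Lemma 3.2** *If $W,W'\in\mathcal W$, $\alpha\in[0,1]$ and $W'\succeq(1-\alpha)W$, then $y(W')\ge y(W)-\alpha\theta b$.*

**Proof.** Fix $i$ and let $y_i:=y_i(W)$. If $y_i=0$ there is nothing to prove. Otherwise $s:=\hat y_i+(\langle A_i,W\rangle-b_i)/u\ge y_i$. The corresponding number $s'$ for $W'$ satisfies

$$\begin{aligned}s'&\ge(1-\alpha)s+\alpha(\hat y_i-b_i/u)&&[A_i\succeq0]\\&\ge y_i-\alpha(y_i+b_i/u)&&[s\ge y_i,\ \hat y_i\ge0]\\&\ge y_i-\alpha\theta b_i&&[y_i\le b_i].\end{aligned}$$

The last expression is at most $b_i$, so it also bounds $y_i(W')\ge\min\{b_i,s'\}$ from below. □

We now compare $v_\beta$ with the matrix $G_\beta:=e^{\beta M}/\operatorname{tr}e^{\beta M}$, where $M=M(y^k)$. Put $\Lambda:=800L^3$. Iteration $k$ is called *accurate* if

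$$v_{\bar\beta}^TMv_{\bar\beta}\ge\lambda_{\max}(M)-\varepsilon/16. \tag{3.3}$$

It is called *good* if, in addition,

$$v_\beta^TDv_\beta\le\Lambda\langle D,G_\beta\rangle+\varepsilon/16\qquad\forall\beta\in\mathcal B,\ \forall D=\mathcal A^Td\ \text{with}\ 0\le d\le b. \tag{3.4}$$

Both properties are defined by $M$ and $g$, whether or not the process is stopped early. Since (3.4) holds for all $d$ at once, $d$ may depend on $g$.

**Lemma 3.3** *Conditionally on the past, an iteration is accurate with probability at least $1-2\sqrt n\,e^{-L/2}$, and good with probability at least $1/2$.*

**Proof.** For large $c_0$ we have $e^{-L}\le\varepsilon/608$, $|\mathcal B|\le L$, $2\sqrt n\,e^{-L/2}\le1/8$ and $\sqrt2\,mLe^{-L}\le1/8$. Let $\lambda:=\lambda_{\max}(M)$ have unit eigenvector $x$. The events $|\langle g,x\rangle|\le\sqrt n\,e^{-L/2}$ and $\|g\|^2>ne^L$ have probabilities at most $\sqrt n\,e^{-L/2}$ and $e^{-L}$. So, except with probability $2\sqrt n\,e^{-L/2}$,

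$$|\langle g,x\rangle|\ge e^{-L}\|g\|. \tag{3.5}$$

Assume (3.5), and let $z_\beta:=e^{\beta M/2}g/\|e^{\beta M/2}g\|$.

We first show that $v_\beta$ is close to $z_\beta$, by the standard argument of [18]. According to [19, Thm 4.1], $e^{-t}$ can be approximated on $[0,a]$ within $\eta\le1/2$ by a polynomial of degree $O(\sqrt{\max\{a,\ln(1/\eta)\}\ln(1/\eta)})$. So, for suitable $c_1$, some polynomial $P$ of degree less than $q(\beta)$ approximates $\varphi(t):=e^{\beta(t-\lambda)/2}$ within $e^{-2L}$ on $[\lambda-3,\lambda]$. This interval contains the spectra of $M$ and $T$, and $P(M)g=\|g\|QP(T)e_1$. Therefore

$$\big\|\varphi(M)g-\|g\|Q\varphi(T)e_1\big\|\le2e^{-2L}\|g\|.$$

Since $\|\varphi(M)g\|\ge e^{-L}\|g\|$ by (3.5), we get $\|v_\beta-z_\beta\|\le4e^{-L}$. Thus, for every symmetric $B$,

$$|v_\beta^TBv_\beta-z_\beta^TBz_\beta|\le8e^{-L}\|B\|. \tag{3.6}$$

By (3.5), the component of $z_{\bar\beta}$ belonging to eigenvalues below $\lambda-\varepsilon/32$ has squared norm at most $e^{2L-\bar\beta\varepsilon/32}\le e^{-L}$. Hence $z_{\bar\beta}^TMz_{\bar\beta}\ge\lambda-\varepsilon/32-3e^{-L}$. Together with (3.6) and $\|M\|\le2$, this gives (3.3).

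For (3.4) we use two tail bounds. If $S\succeq0$ has eigenvalues $\lambda_j$ with sum one, then for $\xi>0$

$$\mathbb Ee^{g^TSg/4}=\prod_j(1-\lambda_j/2)^{-1/2}\le\sqrt2,\qquad\mathbb Ee^{-\xi g^TSg}=\prod_j(1+2\xi\lambda_j)^{-1/2}\le(2\xi)^{-1/2}.$$

Markov's inequality gives $\Pr[g^TSg>4L]\le\sqrt2e^{-L}$ and, with $\xi=1/(2a)$, $\Pr[g^TSg\le a]\le\sqrt{ea}$. By the union bound, except with probability $1/4$, all $i$ and $\beta$ satisfy

$$g^TG_\beta^{1/2}A_iG_\beta^{1/2}g\le4L\langle A_i,G_\beta\rangle,\qquad g^TG_\beta g\ge1/(200L^2).$$

Dividing, we obtain $z_\beta^TA_iz_\beta\le\Lambda\langle A_i,G_\beta\rangle$. Multiply by $d_i\ge0$, sum over $i$, and apply (3.6) with $0\preceq D\preceq I$ (v. (2.1)). This proves (3.4). □

Our second measure of progress is

$$\Psi(y):=\sum_{\beta\in\mathcal B}\ln\operatorname{tr}e^{\beta M(y)}.$$

The term for $\beta$ lies in $[\ln n-2\beta,\ln n+\beta]$, and $\sum_{\mathcal B}\beta<2\bar\beta$. So $\Psi$ varies by at most $6\bar\beta$ on $Y$. The following lemma is the heart of the analysis: a good null step that barely reduces the gap must reduce $\Psi$, up to the drift of Lem. 3.2.

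**Lemma 3.4** *Let iteration $k$ be a null step with $\delta_{k+1}>\varepsilon$. Then*

$$\Psi(y^{k+1})\le\Psi(y^k)+3\bar\beta\theta\alpha_k. \tag{3.7}$$

*If the iteration is good and $\Delta_{k+1}\ge\frac89\Delta_k$, the right-hand side may be decreased by $\varepsilon/(20\Lambda)$.*

**Proof.** Write $M:=M(y^k)$, $V:=V^k$, $\alpha:=\alpha_k$, $d:=\max\{0,y^{k+1}-y^k\}$ and $D:=\mathcal A^Td$. The bounds on $y$ give $0\le d\le b$, so $0\preceq D\preceq I$. By (3.1a) and Lem. 3.2,

$$d-\alpha\theta b\le y^{k+1}-y^k\le d. \tag{3.8}$$

Hence $M(y^{k+1})\preceq M-D+\alpha\theta I$. We use that $\operatorname{tr}\exp$ is monotone in the semidefinite order, and the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ for symmetric $A,B$ [5, §IX.3]. For each $\beta\in\mathcal B$,

$$\begin{aligned}\operatorname{tr}e^{\beta M(y^{k+1})}&\le e^{\beta\alpha\theta}\operatorname{tr}e^{\beta M-D}&&[\beta\ge1,\ D\succeq0]\\&\le e^{\beta\alpha\theta}\operatorname{tr}e^{\beta M}e^{-D}&&[\text{Golden–Thompson}]\\&\le e^{\beta\alpha\theta}\big(1-\tfrac12\langle D,G_\beta\rangle\big)\operatorname{tr}e^{\beta M}&&[e^{-D}\preceq I-\tfrac12D].\end{aligned}$$

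Taking logarithms and summing yields

$$\Psi(y^{k+1})\le\Psi(y^k)+2\bar\beta\theta\alpha-\tfrac12\sum_{\beta\in\mathcal B}\langle D,G_\beta\rangle. \tag{3.9}$$

All terms of the sum are nonnegative, so (3.7) holds.

Now let the additional assumptions hold. By (2.4) and $\delta_k>\varepsilon$, we have $\delta_{k+1}\ge\Delta_{k+1}\ge\frac89\cdot\frac34\delta_k=\frac23\delta_k$. Then (2.6) and (3.1b) give

$$f_V(y^k)-f_V(y^{k+1})\ge\delta_{k+1}-\tfrac14\delta_k-\tfrac14\max\{\delta_k,\delta_{k+1}\}\ge\tfrac16\delta_k\ge\tfrac\varepsilon6.$$

On the other hand, for the value of $\beta$ at which Step 2 ended,

$$\begin{aligned}f_V(y^k)-f_V(y^{k+1})&=\langle\mathcal AV-b,\ y^{k+1}-y^k\rangle\\&\le\langle D,V\rangle+\alpha\theta&&[(3.8),\ \mathcal AV\ge0,\ \|b\|\le1]\\&\le\Lambda\langle D,G_\beta\rangle+\tfrac\varepsilon{16}+\alpha\theta&&[(3.4)].\end{aligned}$$

Therefore $\langle D,G_\beta\rangle\ge(\varepsilon/10-\alpha\theta)/\Lambda$. Inserting this in (3.9) completes the proof. □

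We may now count the steps of both kinds.

**Lemma 3.5** *A sequence of consecutive null steps contains $O(L^5\varepsilon^{-3})$ good iterations.*

**Proof.** Discard the last step, so that $\delta_{k+1}>\varepsilon$ for each remaining $k$. By (3.1a) the gaps do not increase. They lie in $[3\varepsilon/4,4]$, by (2.4), $\hat f\le2$ and $\phi\ge-2$. Hence

$$\sum_k\ln(\Delta_k/\Delta_{k+1})\le\ln\frac{16}{3\varepsilon}\le L.$$

So at most $9L$ steps have $\Delta_{k+1}<\frac89\Delta_k$. By (3.1a), each term of the sum is at least $\ln(1+\alpha_k/8)\ge\alpha_k/9$, whence $\sum_k\alpha_k\le9L$. Let $J$ be the number of good steps with $\Delta_{k+1}\ge\frac89\Delta_k$. Summing the inequalities of Lem. 3.4 gives

$$J\varepsilon/(20\Lambda)\le6\bar\beta+27\bar\beta\theta L.$$

It remains to insert $\Lambda=O(L^3)$, $\bar\beta=O(L/\varepsilon)$ and $\theta=O(1/\varepsilon)$. □

**Lemma 3.6** *As long as all iterations are accurate, $f(\hat y)\le\hat f$ and the number of descent steps is $O(L)$.*

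**Proof.** The inequality holds initially, and Step 3 preserves it by (3.3). By (2.4), $\hat f-f_*\le\Delta_k+\varepsilon/4\le\frac54\delta_k$. At a descent step (2.6) fails, so $\hat f$ drops by at least

$$\delta_k/4-\varepsilon/16\ge\delta_k/8\ge\max\{(\hat f-f_*)/10,\ \varepsilon/8\}.$$

Since $0\le\hat f-f_*\le4$ throughout, there are at most $1+10\ln(32/\varepsilon)$ such steps. □

Combining the two counts gives the main theorem.

**Theorem 3.7** *Assume (1.1) and the normalization (2.1). With probability at least $1-\tau$, Algorithm 2.1 stops after $O(L^6\varepsilon^{-3})$ evaluations, each of $O(L\varepsilon^{-1/2})$ Lanczos steps, and at termination*

$$p(W^k)\le f_*\le f(\hat y)\le\hat f\le p(W^k)+\tfrac54\varepsilon. \tag{3.10}$$

*In the original units of* (P) *and* (D)*, the duality gap is at most $\frac54\varepsilon\rho$.*

**Proof.** By Lems 3.5 and 3.6, as long as all iterations are accurate, at most $K:=\lceil cL^6\varepsilon^{-3}\rceil$ of them are good. Here $c\ge1$ is an absolute constant that does not depend on $c_0$.

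Consider $8K$ iterations, and regard those after termination as accurate and good. By Lem. 3.3, the number of good ones stochastically dominates a binomial variable with parameters $8K$ and $1/2$. By Hoeffding's inequality it exceeds $K$, except with probability $e^{-2K}$. All $8K$ iterations are accurate, except with probability $16K\sqrt n\,e^{-L/2}$. For large $c_0$ these two probabilities add up to at most $\tau$.

Outside the exceptional events the algorithm must have stopped, and $f(\hat y)\le\hat f$. At termination, (2.4) gives $\hat f-p(W^k)\le\delta_k+\varepsilon/4\le\frac54\varepsilon$. Finally, $q(\bar\beta)=O(L\varepsilon^{-1/2})$. □

## 4 Modifications

### 4.1 Larger bundles

The analysis uses Step 4 only through (3.1). Let $\mathcal V\subset\mathcal W$ be any compact convex set containing $V^k$. An example is the semidefinite model

$$\mathcal V=\{PUP^T:U\succeq0,\ \operatorname{tr}U=1\}, \tag{4.1}$$

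where $P$ has orthonormal columns that span the new vector and any number of old ones. Replace Step 4 by

**Step 4′.** Set $W^{k+1}=(1-\alpha_k)W^k+\alpha_kZ^k$, where $(\alpha_k,Z^k)$ maximizes

$$\phi\big((1-\alpha)W^k+\alpha Z\big)-\alpha\delta_k/8\qquad\text{over }\alpha\in[0,1],\ Z\in\mathcal V.$$

This is the dual of the usual bundle subproblem, with all cuts other than the aggregate lowered by $\delta_k/8$.

Comparison with $\alpha=0$ gives $\Delta_k-\Delta_{k+1}\ge\alpha_k\delta_k/8$. This implies (3.1a), because $\delta_k\ge\Delta_k\ge\Delta_{k+1}$. For any $V\in\mathcal V$ and $s\in[0,1]$, the matrix $(1-s)W^{k+1}+sV$ is admissible with $\alpha=\alpha_k+s(1-\alpha_k)$. Differentiating at $s=0$ gives

$$f_V(y^{k+1})-f_{W^{k+1}}(y^{k+1})\le(1-\alpha_k)\delta_k/8.$$

So (3.1b) holds for every $V\in\mathcal V$, and Thm 3.7 remains valid.

### 4.2 Dispensing with the filter

With a semidefinite model the vector (2.5) need not be computed. Replace Steps 2–4 as follows. Perform $q(\bar\beta)$ ordinary Lanczos steps from $g\sim N(0,I)$, and put $\tilde f:=\lambda_{\max}(T)+\langle b,y^k\rangle$.

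* If $\tilde f\ge\hat f-3\delta_k/16$, execute Step 4′ with a model (4.1) whose $P$ spans at least the columns of $Q$.
* Otherwise make a descent step with the new estimate $\hat f=\tilde f+\varepsilon/16$.

In an accurate iteration, $V:=v_{\bar\beta}v_{\bar\beta}^T$ satisfies

$$f_V(y^k)\le\tilde f\le f(y^k)\le f_V(y^k)+\varepsilon/16.$$

At a null step, $V$ therefore satisfies (2.6). It lies in $\mathcal V$, so it also satisfies (3.1b). At a descent step the new estimate is valid, and $\hat f$ drops by at least $\delta_k/8$. Hence Lems 3.4–3.6 and Thm 3.7 hold for this variant too.

## 5 Implementation

Let $N$ be $m+n$ plus the number of nonzero entries in $C,A_1,\dots,A_m$. We assume exact arithmetic. As in [10], it suffices to store $\mathcal AW^k$ and $\langle C,W^k\rangle$. If the aggregate itself is wanted, it is a multiple of $I$ plus one dyad per null step.

We have not bounded the number of inner iterations in Step 4, so for the running time we use Step 4′ with $\mathcal V=\{V^k\}$. By (2.3), $\chi'$ is nonincreasing and piecewise linear with at most $2m$ breakpoints. Step 4′ sets $\alpha_k=1$ if $\chi'(1)\ge\delta_k/8$, and solves $\chi'(\alpha_k)=\delta_k/8$ otherwise. Sorting the breakpoints and searching among them takes $O(m\log2m)$ operations.

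A Lanczos step takes $O(N)$ operations. The tests (2.6) involve only $T$, so a single vector $v_\beta$ is formed per evaluation. With probability at least $1-\tau$, the total work is therefore

$$O(NL^7\varepsilon^{-7/2}),$$

plus at most $L$ exponentials of tridiagonal matrices of order $O(L\varepsilon^{-1/2})$ per evaluation.

## 6 Max-cut relaxations

Let $\mathbf 1$ be the vector of ones, $|B|$ the entrywise absolute value of $B$, and $\|B\|_1:=\mathbf 1^T|B|\mathbf 1$. Put $\mathcal E:=\{X\succeq0:\operatorname{diag}X=\mathbf 1\}$. We consider a feasible problem with symmetric data,

$$\mathrm{opt}:=\max\{\langle C,X\rangle:X\in\mathcal E,\ \langle B_j,X\rangle\le\gamma_j,\ j=1,\dots,m\}, \tag{6.1}$$

scaled so that $\|C\|_1=\|B_j\|_1=1$. As $|\langle B_j,X\rangle|\le1$ on $\mathcal E$, we may assume $|\gamma_j|\le1$. For penalties $\omega_j>0$, define $\Gamma:=1+\sum_j\omega_j$ and

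$$\pi_\omega(X):=\langle C,X\rangle-\sum_j\omega_j\max\{0,\langle B_j,X\rangle-\gamma_j\}.$$

The case $m=0$ is included. In this section $\tilde O$ hides powers of $\ln((m+n)/(\varepsilon\tau))$.

**Lemma 6.1** *With probability at least $1-\tau$, one run of Algorithm 2.1 with tolerance $\varepsilon/(14\Gamma)$ yields $X\in\mathcal E$ and a number $U$ such that $\mathrm{opt}\le U\le\pi_\omega(X)+\varepsilon$.*

**Proof.** Let $\mu:=|C|\mathbf 1+\sum_j\omega_j|B_j|\mathbf 1$, so that $\mathbf 1^T\mu=\Gamma$. Indices with $\mu_i=0$ do not occur in the data and may be deleted. Put

$$S:=\operatorname{Diag}(\mu/\Gamma)^{-1/2},\qquad\tilde B_j:=B_j+2\operatorname{Diag}(|B_j|\mathbf 1).$$

We set up (D) with cost matrix $SCS$ and two kinds of rows:

* matrices $Se_ie_i^TS$, with right-hand side $1$ and bounds $[-4\mu_i,4\mu_i]$;
* matrices $S\tilde B_jS$, with right-hand side $\gamma_j+2$ and bounds $[0,\omega_j]$.

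Every symmetric $B$ satisfies $\pm B\preceq\operatorname{Diag}(|B|\mathbf 1)$, and $S\operatorname{Diag}(\mu)S=\Gamma I$. Hence (1.1) holds, and the three terms in (1.2) are at most $5\Gamma$, $11\Gamma$ and $11\Gamma$. We take $\rho=11\Gamma$. With $\tilde X:=SWS$ and $\xi_i:=|\tilde X_{ii}-1|$,

$$p(W)=\langle C,\tilde X\rangle-4\langle\mu,\xi\rangle-\sum_j\omega_j\max\{0,\langle\tilde B_j,\tilde X\rangle-\gamma_j-2\}.$$

Each $\tilde X\in\mathcal E$ arises from some $W\in\mathcal W$, and then $p(W)=\pi_\omega(\tilde X)$. So Thm 3.7 gives $W$ and $U$ with $\mathrm{opt}\le U\le p(W)+\varepsilon$.

Rescale the final $\tilde X$ to a matrix $X\in\mathcal E$ with $\tilde X_{ik}=X_{ik}(\tilde X_{ii}\tilde X_{kk})^{1/2}$. A zero row is replaced by a unit row. Then $|X_{ik}-\tilde X_{ik}|\le\xi_i+\xi_k$, whence

$$|\langle C,X-\tilde X\rangle|\le2\langle|C|\mathbf 1,\xi\rangle,\qquad|\langle\tilde B_j,X-\tilde X\rangle|\le4\langle|B_j|\mathbf 1,\xi\rangle.$$

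The term $4\langle\mu,\xi\rangle$ pays for these changes, so $\pi_\omega(X)\ge p(W)$. □

Suitable penalties are not known in advance. We find them by the multiplicative rule of [7, 3].

**Theorem 6.2** *Let $\varepsilon\in(0,1/3]$. Each of the following holds with probability at least $1-\tau$.*

(a) *If $m=0$, then $\tilde O(\varepsilon^{-3})$ evaluations yield $X\in\mathcal E$ and $U\ge\mathrm{opt}$ with $\langle C,X\rangle\ge U-\varepsilon$.*

(b) *For arbitrary $m$, $\tilde O(\varepsilon^{-7})$ evaluations yield such $X$ and $U$ with $\langle B_j,X\rangle\le\gamma_j+\varepsilon$ for every $j$.*

(c) *If the constraints are triangle inequalities, the same number of evaluations yields a feasible point of (6.1) with value at least $U-7\varepsilon$.*

*With Step 4′ as in §5, the work is the number of nonzeros in the data times a polynomial in $1/\varepsilon$ and $\ln((m+n)/\tau)$, provided $X$ is kept in factored form.*

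**Proof.** Part (a) is Lem. 6.1. For (b), start with $\omega_j=1/m$ and perform $R$ rounds. In round $t$, apply Lem. 6.1 with $\tau/R$ to get $X_t$ and $U_t$. Put $\nu_j^t:=\max\{0,\langle B_j,X_t\rangle-\gamma_j\}\in[0,2]$ and multiply $\omega_j$ by $1+\nu_j^t/2$. Before this update,

$$\sum_j\omega_j\nu_j^t=\langle C,X_t\rangle-\pi_\omega(X_t)\le1-\mathrm{opt}+\varepsilon\le3.$$

Hence $\sum_j\omega_j\le1+3R/2$ throughout. Since $1+x\ge2^x$ on $[0,1]$, each $j$ satisfies

$$\sum_t\nu_j^t\le2\log_2\big(m(1+3R/2)\big).$$

This is at most $\varepsilon R$ for some $R=O(\varepsilon^{-1}\ln(2m/\varepsilon))$. Then $X:=\sum_tX_t/R$ and $U:=\min_tU_t$ are as claimed. As $\Gamma=O(R)$, there are $\tilde O(R(R/\varepsilon)^3)=\tilde O(\varepsilon^{-7})$ evaluations.

In (c), the scaled triangle inequalities have $\gamma_j=1/3$ and $\langle B_j,I\rangle=0$. So $(1-3\varepsilon)X+3\varepsilon I$ is feasible, and its value differs from that of $X$ by at most $6\varepsilon$.

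The statement on work follows from §5, because only the diagonal of $X_t$ and its entries on the supports of the data are needed. □

For max-cut, $C=\mathcal L/\|\mathcal L\|_1$, where $\mathcal L$ is the Laplacian of the graph. If the edge weights are nonnegative, then $\mathrm{opt}\ge\langle C,I\rangle=1/2$ in (a) and (c). The errors in these parts are then relative errors, up to a factor of two.

## 7 Exact null steps

We keep to the basic max-cut relaxation and omit constant factors. Its optimal value is

$$z_*:=\min\{\mathbf 1^Tz:\operatorname{Diag}(z)\succeq\mathcal L\}.$$

Fix a positive diagonal scaling matrix $S$. An *exact evaluation* at $y$ returns at most $r$ eigenvectors of $S(\mathcal L-\operatorname{Diag}(y))S$ belonging to its $r$ largest eigenvalues. If $\lambda$ is the largest eigenvalue, the bound provided by $y$ is $\mathbf 1^Tz$, where $z:=y+\lambda S^{-2}\mathbf 1$ is feasible.

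Our graphs consist of $s$ *blocks* of four nodes. Block $j$ is a 4-cycle with edge weights $a_j\in[1/3,1/2]$, together with its two chords of weight $1-2a_j$. Each node has degree one within its block. The Laplacian of the block has the eigenvalues

* $0$, with the constant eigenvector;
* $4a_j$, with the alternating eigenvector $(1,-1,1,-1)$;
* $2-2a_j\le4a_j$, twice.

For the first bound, let $a_j:=1/3+j/(6s)$, and join all block nodes to a further node $0$ by edges of weight $1/6$. This graph is connected and has $n=4s+1$ nodes and at most $10s$ edges. Let $S$ be constant on the block nodes.

Call a method *symmetric* if each point $y$ that it evaluates or outputs satisfies $y_i=y_{i'}$ for any two block nodes at which all eigenvectors returned so far agree. The spectral bundle method with exact evaluations is symmetric whenever its starting point, bounds and scaling are constant on the block nodes. Indeed, its aggregates are combinations of $I$ and of matrices $PUP^T$ whose $P$ lies in the span of the returned eigenvectors. So $W_{ii}=W_{i'i'}$, and (2.3) preserves $y_i=y_{i'}$. This holds for all bundle sizes, weights, descent tests and numbers of inner iterations.

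**Theorem 7.1** *Let $s\ge14$. On the graph just described, a symmetric method needs more than $(n-1)/(8r)$ exact evaluations to find a bound of at most $1.02z_*$, however the eigenvectors are chosen.*

**Proof.** We claim that after $k\le s/(2r)$ evaluations there is a set $J$ of at least $s-kr$ blocks on whose union every returned vector is constant. This is trivial for $k=0$. Suppose it holds for $k$, and $k+1\le s/(2r)$. Then $|J|\ge r$, and the next $y$ has a constant value $\bar y$ on the blocks in $J$.

Let $\sigma$ be the entry of $S$ at the block nodes and $\lambda_0:=\sigma^2(1/6-\bar y)$. For $j\in J$, the vectors with zero sum supported on block $j$ form an invariant subspace. Its eigenvalues are $\lambda_0+4a_j\sigma^2$ and $\lambda_0+(2-2a_j)\sigma^2$. These exceed $\lambda_0$, and no two blocks share one.

Hence a returned vector $x$ has an eigenvalue $\lambda>\lambda_0$ and is nonconstant on at most one block in $J$. Summing the four rows of the eigenvalue equation for block $j\in J$ shows that the mean of $x$ on that block is $-\sigma S_{00}x_0/(6(\lambda-\lambda_0))$. This does not depend on $j$. Deleting at most $r$ blocks from $J$ thus proves the claim for $k+1$.

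Consequently, any bound found after at most $s/(2r)$ evaluations is $\mathbf 1^Tz$ for a feasible $z$ that is constant on a set $J$ of at least $s/2$ blocks. Feasibility gives $z_0\ge2s/3$. The alternating vector shows that the mean of $z$ on block $j$ is at least $1/6+4a_j$. With $\Sigma:=2s/3+4\sum_j(1/6+4a_j)$, we get

$$\mathbf 1^Tz\ge\Sigma+16\sum_{j\in J}\Big(\max_{i\in J}a_i-a_j\Big)\ge\Sigma+\frac{16}{6s}\cdot\frac{|J|(|J|-1)}2\ge\Sigma+\frac s3-\frac23.$$

On the other hand, let $z$ equal $1/6+4a_j$ on block $j$ and $2s/3+s/12$ at node $0$. Then $\operatorname{Diag}(z)-\mathcal L$ is positive semidefinite on the zero-sum vectors of each block. On their orthogonal complement it is an arrow matrix with diagonal $(s/12,4a_1,\dots,4a_s)$ and border entries $1/3$. This matrix is positive semidefinite because $\sum_j1/(36a_j)\le s/12$.

Hence $z_*\le\Sigma+s/12<10s$. The bound found exceeds $z_*$ by at least $s/4-2/3\ge s/5>0.02z_*$. □

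Symmetry can be dropped at the cost of a logarithm. Omit node $0$, so that $n=4s$, take $S=I$, and let each $a_j$ be $1/3$ or $1/2$. The oracle computes an eigenbasis of each diagonal block by a fixed rule. It returns the $r$ leading eigenpairs, breaking ties by block index.

**Theorem 7.2** *Suppose a possibly randomized algorithm learns the $a_j$ only from this oracle. If, on every such graph, it makes at most $k$ evaluations and outputs with probability at least $1/2$ a point whose bound is at most $1.02z_*$, then*

$$rk+1\ge\frac{2s/3-1}{\log_2(2s)}.$$

**Proof.** By averaging, we may fix the random choices so that the algorithm succeeds on at least $2^{s-1}$ of the $2^s$ graphs. For given $y$, an answer is determined by $r$ pairs $(j,a_j)$, and the largest eigenvalue by one pair. So the vector $z$ belonging to the output takes at most $(2s)^{rk+1}$ values.

Fix $z$, and let $J$ be the set of blocks on which its entries sum to at least $8$. On any graph for which $z$ is feasible, the sum on block $j$ is at least $16a_j$, and $z_*=16\sum_ja_j\le8s$. So $J$ contains all blocks with $a_j=1/2$, and each other block in $J$ adds at least $8/3$ to $\mathbf 1^Tz-z_*$. Success allows at most $0.06s$ such blocks.

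Hence $z$ succeeds on at most $\sum_{i\le0.06s}\binom si\le2^{s/3}$ graphs. It follows that $(2s)^{rk+1}2^{s/3}\ge2^{s-1}$. □

On both families, Algorithm 2.1 reaches 2% accuracy in $\operatorname{polylog}n$ evaluations with high probability, by Thm 6.2(a). Apart from the degrees, it learns the graph only through its vectors $v_\beta$ and their Rayleigh quotients.

## A Notation

| Symbol | Meaning |
|---|---|
| $\rho$ | width, v. (1.2) |
| $Y$, $M(y)$ | box $[0,b]$; matrix $C-\mathcal A^Ty$ |
| $f_W$, $p(W)$ | cut defined by $W$; its minimum over $Y$ |
| $\hat y$, $\hat f$, $u$ | center; estimate of $f(\hat y)$; weight $\varepsilon/2$ |
| $\phi(W)$, $y(W)$ | value and minimizer of (2.2) |
| $\delta_k$, $\Delta_k$ | predicted decrease; gap |
| $W^k$, $V^k$, $\alpha_k$ | aggregate; new dyad; share of the aggregate replaced |
| $L$, $\mathcal B$, $\bar\beta$ | logarithmic factor; filter parameters; the largest of them |
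| $v_\beta$, $G_\beta$ | vector (2.5); matrix $e^{\beta M}/\operatorname{tr}e^{\beta M}$ |
| $\theta$, $\Lambda$, $\Psi$ | $1+1/u$; $800L^3$; potential of Lem. 3.4 |
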